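# Covariance advice with one wrong entry per row: a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a Gaussian $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ to total variation distance $\varepsilon$, given an advice matrix that is wrong in only a few entries. With one wrong entry per row, $O(d\log d/\varepsilon^2)$ samples suffice, against $d^2/\varepsilon^2$ without advice. We give two reductions showing that efficient learners should not be expected to achieve this.

Under the negative-spike sparse PCA assumption, polynomial-time learners need $r\,d^{3/2-o(1)}/\varepsilon^2$ samples when $r\le\sqrt d$ entries per row are wrong. Under a new conjecture about a hidden permutation, they need $\widetilde\Omega(d^2/\varepsilon^2)$ samples already for $r=1$, so the advice saves only logarithmic factors. More precisely, under this conjecture the polynomial-time sample complexity at condition number $\kappa\ge d^{\Omega(1)}$ is $\widetilde\Theta(d\min\{\sqrt\kappa,d\}/\varepsilon^2)$. The matching algorithm is unconditional, and we prove the analogue of the conjecture for low-degree polynomial tests.

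## 1 Introduction

Learning a distribution is expensive in high dimension, but one often holds an earlier estimate that is mostly right. Bhattacharyya, Choo, George John and Gouleakis [BCGG24] asked how many samples such advice can save for Gaussians, and later for product distributions [BCGG25]. For learning $\mathcal N(0,\Sigma)$ to total variation distance $\varepsilon$, their results give the following picture.

1. Without advice, the sample complexity is $\widetilde\Theta(d^2/\varepsilon^2)$.
2. Given advice $\widetilde\Sigma$, let $\Delta$ be the entrywise $\ell_1$ norm of $\widetilde\Sigma^{-1/2}\Sigma\widetilde\Sigma^{-1/2}-I$. They state a polynomial-time upper bound of $\widetilde O(d^{2-\beta}/\varepsilon^2)$ for $\Delta\le\varepsilon d^{1-\beta}$, and a lower bound of $\widetilde\Omega(\min\{d^2/\varepsilon^2,\Delta^2/\varepsilon^4\})$.

They motivate the $\ell_1$ norm by advice whose error lies in few coordinates, and in their Section 6 they ask for guarantees in terms of the $\ell_0$ error itself. The question arises from experiments on the mean with identity covariance, where classical thresholding answers it positively. We take up the question for the covariance.

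> **Gaussian Learning with Sparsely Wrong Advice.** Let $\mathcal C(r,\kappa)$ consist of the pairs $(\widetilde\Sigma,\Sigma)$ of positive definite $d\times d$ matrices such that each row of $\Sigma-\widetilde\Sigma$ has at most $r$ nonzero entries and $\Sigma$ has condition number at most $\kappa$. A *learner* receives $\widetilde\Sigma$ and $n$ samples from $\mathcal N(0,\Sigma)$. With probability at least $2/3$, it must output $\widehat\Sigma$ with $\mathrm{d_{TV}}(\mathcal N(0,\Sigma),\mathcal N(0,\widehat\Sigma))\le\varepsilon$. How small can $n$ be if the learner runs in polynomial time?

Wrong entries are counted in the original coordinates, before whitening. The output need not be a sparse correction of the advice.

### 1.1 Our main results

If time is unlimited, a standard least-squares argument shows that sparsely wrong advice is very useful.

**Theorem 1.** *There is a learner for $\mathcal C(r,\infty)$ that uses $O(rd\log d/\varepsilon^2)$ samples.*

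The usual efficient method is entrywise thresholding [BL08, CZ12]. For $r=1$, converting its Frobenius guarantee to total variation gives $\widetilde O(d\kappa^2/\varepsilon^2)$ samples. We reduce $\kappa^2$ to $\sqrt\kappa$.

**Theorem 2.** *The algorithm FitAndProject is a learner for $\mathcal C(r,\kappa)$ that uses $n=O(rd\sqrt\kappa\log d/\varepsilon^2)$ samples and $\mathrm{poly}(d^r,n)$ time.*

Our main results are lower bounds. In all of them $d^{-O(1)}\le\varepsilon\le1/200$, and $r,\kappa,\varepsilon$ are efficiently computable functions of $d$. The first rests on the following assumption of Buhai, Ding and Tiegel, of which we need only the polynomial-time form.

**Assumption 3** (Negative-spike sparse PCA [BDT24]). Let $z$ be uniform among the vectors in $\{0,\pm1\}^N$ with $k$ nonzero entries, and let $w=(1,z)/\sqrt{k+1}$. Let $\gamma\in(0,0.1]$ be constant, $M=o(\min\{N,k^{2-\gamma}\})$, and $\vartheta=\vartheta(N)\in(0,1)$. No polynomial-time test distinguishes $M$ samples of $\mathcal N(0,I-\vartheta ww^\top)$ from $M$ samples of $\mathcal N(0,I)$ with probability $1-o(1)$.

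We use it only with $1-\vartheta\ge N^{-O(1)}$.

**Theorem 4.** *Suppose Assumption 3 holds. Let $1\le r\le\sqrt d$ and let $\beta>0$ be constant. No polynomial-time learner for $\mathcal C(r,d^{15})$ uses $O(r\,d^{3/2-\beta}/\varepsilon^2)$ samples.*

Thus efficiency costs a factor $d^{1/2-o(1)}$ over Theorem 1 throughout this range. At $r=\sqrt d$ the lower bound is $d^{2-o(1)}/\varepsilon^2$. To reach $d^2$ at $r=1$, we introduce a planted problem. A *frame* is an $N\times m$ matrix with orthonormal columns.

**Definition 5** (Shuffled Frames). Given $N$ and $\rho\in(0,1/2]$, let $m=\lfloor\rho^2N/2\rfloor\ge1$ and $\tau=\rho/\sqrt m$. Let $U$ be a uniform frame, and let $G\in\mathbb R^{N\times m}$ and $Z\in\mathbb R^{N\times N}$ be independent standard Gaussian matrices. One observes $(U,\;V+N^{-3}G,\;H)$, drawn in one of two ways.

- Under the null law $\mathbb Q$, $V$ is an independent uniform frame and $H=Z$.
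- Under the planted law $\mathbb P$, $\Pi$ is a uniform permutation matrix, $U'$ is a uniform frame with $U^\top U'=0$, and
$$V=\Pi^\top\big(\tau U+\sqrt{1-\tau^2}\,U'\big),\qquad H=\rho\Pi+Z.$$

Under $\mathbb P$, the hidden permutation makes the two frames almost orthogonal: $U^\top\Pi V=\tau I_m$.

**Conjecture 6.** There is a constant $K>0$ such that, for $\rho=(\log N)^{-K}$, every polynomial-time test has $|\mathbb P(\text{accept})-\mathbb Q(\text{accept})|\to0$.

**Theorem 7.** *Suppose Conjecture 6 holds, and let $\kappa\ge d^{\Omega(1)}$. No polynomial-time learner for $\mathcal C(1,\kappa)$ uses*
$$o\!\left(\frac{d\,\min\{\sqrt\kappa,\,d\}}{\varepsilon^2\log^{4K}d}\right)$$
*samples.*

Theorem 2 and the empirical covariance match this bound in $d$, $\kappa$ and $\varepsilon$ simultaneously, up to logarithms. At $\kappa=d^2$, the sample complexity is nearly linear in $d$ with unlimited time and nearly quadratic in polynomial time.

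We support the conjecture with an unconditional lower bound against polynomial tests.

**Theorem 8.** *If $D^3\rho^2\le1/8$, then every polynomial $f$ of degree at most $D$ in the observations of Definition 5 satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le8D^{3/2}\rho\,\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

The advantage therefore vanishes up to degree $o((\log N)^{2K/3})$. Such bounds are standard evidence of hardness [Hop18, KWB22]. They do not imply it in general [BHJK25, CL26], so Theorem 7 remains conditional.

**Earlier work.** The closest lower bounds are those of [BDT24] and of Kelner, Koehler, Meka and Rohatgi [KKMR24]. They derive a $k$ versus $k^2$ gap for improper sparse regression from a hidden sparse near-dependency, and we borrow that idea. Their bounds never exceed the dimension. Here they would therefore not exceed the cost of estimating the $d$ variances. Conditioning barriers for algorithms that must return sparse outputs appear in [ZWJ14, LMW26].

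With $\tau=0$ and without $H$, Shuffled Frames is a subspace form of multivariate shuffled regression, for which Li [Li25] proved low-degree lower bounds. It is also a real analogue of Shamir's permuted kernel problem [Sha89]. Our reduction uses both $\tau\ne0$ and $H$, which Li's theorem does not cover. The noise $N^{-3}G$ is there because lattice methods solve noiseless shuffled regression [HSS17]. We know of no earlier computational lower bound for learning Gaussians with advice.

### 1.2 Technical overview

#### 1.2.1 Upper bound

Total variation corresponds to Frobenius error after multiplying by $\Sigma^{-1/2}$ on both sides. Whitening on the left alone keeps the columns separate, so each sparse column can be fitted by enumeration. This confines the remaining error to a small convex set. A projection onto that set handles the whitening on the right.

#### 1.2.2 Lower bounds

Split the coordinates into two groups. Let the advice have small variance along $U$ in the first group and along $V$ in the second. Let the true cross-covariance be a small multiple of a sparse matrix $S$. Whitening magnifies the dense $m\times m$ matrix $U^\top SV$, so the learner must estimate it.

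For unrelated $S,U,V$, this dense matrix would reveal the support of $S$ by correlation. We instead plant $S$ so that $U^\top SV$ is unusually small. In an unplanted instance, the corresponding dense matrix has order $m^2$ degrees of freedom, and cannot be estimated from few samples. A learner that uses few samples therefore detects the planting.

Theorem 7 takes $S=\Pi$. At the tight condition number, the samples also carry weak direct information about $\Pi$, which we simulate from $H$. Theorem 4 builds $S$ from many overlapping sparse vectors. One belongs to the challenge, and the reduction plants the others by taking linear combinations of the challenge samples.

**Outline of the paper.** Section 2 collects preliminaries. Section 3 proves the upper bounds and Section 4 gives the two reductions. Appendix A proves Theorem 8.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a projector $P$, let $P^\perp=I-P$. For a rectangular matrix $C$, let
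$$\Gamma(C)=\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}.$$
As usual for reductions between Gaussian problems, algorithms may do real linear algebra and draw Gaussian variables. A learner is stopped, with an arbitrary output, if it exceeds its time bound.

### 2.1 Properties of Gaussians

**Fact 9** ([DMR18, Theorem 1.1]). For distinct positive definite $\Sigma,\Sigma'$,
$$\frac1{100}\le\frac{\mathrm{d_{TV}}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))}{\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}}\le\frac32.$$

Consequently, if $\Sigma\preceq2\widetilde\Sigma$ and $\varepsilon\le1/200$, a successful output satisfies
$$\|\widetilde\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\widetilde\Sigma^{-1/2}\|_F\le200\varepsilon.\tag{1}$$
For $\|C\|,\|C'\|\le1/2$, the formula for Gaussian KL divergence gives
$$\mathrm{d_{KL}}\big(\mathcal N(0,\Gamma(C)),\mathcal N(0,\Gamma(C'))\big)=O(\|C-C'\|_F^2).\tag{2}$$

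**Fact 10** (Covariance concentration and Hanson–Wright; see [Ver18]). With probability $0.99$, the empirical covariance $\bar\Sigma$ of $O(d)$ samples satisfies $\Sigma/2\preceq\bar\Sigma\preceq2\Sigma$. Fix such a $\bar\Sigma$ and put $W=\bar\Sigma^{-1/2}$. Let $\Sigma_n$ be the empirical covariance of $n$ fresh samples, and let $Z_n=W(\Sigma_n-\Sigma)W$. For fixed $X$ and $1\le u\le n$, with probability at least $1-2e^{-u}$,
$$|\langle Z_n,X\rangle|\le O\big(\sqrt{u/n}\big)\,\|X\|_F.$$

### 2.2 Information-theoretic facts

Data processing for KL divergence shows that, for any two laws $\mathcal P,\mathcal R$ and any event $\mathcal E$,
$$\mathcal P(\mathcal E)\le\frac{\mathrm{d_{KL}}(\mathcal P,\mathcal R)+\log2}{\log(1/\mathcal R(\mathcal E))}.\tag{3}$$

**Lemma 11.** *For fixed $X$, the probability that $\|Y-X\|_F\le\sqrt m/2$ is at most $e^{-3m/8}$ if $Y$ is uniform in $\{\pm1\}^m$. It is at most $e^{-m^2/8}$ if $Y$ is a Haar orthogonal $m\times m$ matrix.*

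*Proof.* In both cases $\|Y\|_F^2=m$. The event thus implies $X\neq0$ and
$$2\langle X,Y\rangle\ge\tfrac34m+\|X\|_F^2\ge\sqrt{3m}\,\|X\|_F.$$
If $\mathbb Ee^{\langle A,Y\rangle}\le e^{v\|A\|_F^2/2}$ for all $A$, this has probability at most $e^{-3m/(8v)}$. For signs we may take $v=1$.

In the Haar case, realize $Y$ as the polar factor of a standard Gaussian matrix $G$. Then $\mathbb E[G\mid Y]=(\mathbb Es)Y$, where $s$ is a uniformly chosen singular value of $G$. Since $\mathbb Es^2=m$ and $\mathbb Es^4=m(2m+1)$, Hölder's inequality gives $\mathbb Es\ge\sqrt{m/3}$. By Jensen's inequality we may take $v=3/m$. ∎

## 3 Upper bounds

Let $E=\Sigma-\widetilde\Sigma$, and condition on the first event in Fact 10. By Fact 9, after rescaling $\varepsilon$, it suffices to find a symmetric $\widehat\Sigma$ with $\|W(\widehat\Sigma-\Sigma)W\|_F=O(\varepsilon)$.

*Proof of Theorem 1.* Let $\widehat E$ minimize $\|W(\Sigma_n-\widetilde\Sigma-X)W\|_F$ over symmetric $X$ with at most $r$ nonzero entries per row. Output $\widetilde\Sigma+\widehat E$. By optimality, $R=W(\widehat E-E)W$ satisfies $\|R\|_F^2\le2\langle Z_n,R\rangle$.

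The matrix $R$ lies in one of at most $d^{rd}$ fixed subspaces of dimension at most $rd+1$. Apply Fact 10 to a $1/2$-net of the unit sphere of each, of size at most $5^{rd+1}$. With probability $0.99$ this gives $\|R\|_F=O(\sqrt{rd\log d/n})$. ∎

For the efficient algorithm, let
$$\mathcal U=\{Wx:\|x\|_0\le2r,\ \|Wx\|\le1\},\qquad\eta=c_0\sqrt{r\log d/n},$$
where $c_0$ is a large constant.

> **Algorithm FitAndProject.**
> 1. Compute $W$ and $\Sigma_n$ as in Fact 10.
> 2. For each $j$, let $f_j$ minimize $\|W((\Sigma_n-\widetilde\Sigma)e_j-x)\|$ over $\|x\|_0\le r$. Put $F=[f_1,\dots,f_d]$.
> 3. Put $\lambda_j=2\eta\|W^{-1}e_j\|$ and $\mathcal K=\{\sum_j\lambda_ju_j(We_j)^\top:u_j\in\operatorname{conv}\mathcal U\}$.
> 4. Let $\widehat X$ be the Frobenius projection of $W(\Sigma_n-\widetilde\Sigma-F)W$ onto $\mathcal K$.
> 5. Return the symmetric part of $\widetilde\Sigma+F+W^{-1}\widehat XW^{-1}$.

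*Proof of Theorem 2.* The set $\mathcal U$ is a union of at most $d^{2r}$ unit balls of subspaces of dimension at most $2r$. By Fact 10 and a net argument, with probability $0.99$,
$$|u^\top Z_nv|\le\eta\|v\|\qquad\text{for all }u\in\operatorname{conv}\mathcal U\text{ and }v\in\{We_j,\,W^{-1}e_j:j\in[d]\}.\tag{4}$$

**Correctness.** We have $W(\Sigma_n-\widetilde\Sigma)e_j=WEe_j+Z_nW^{-1}e_j$. Put $h_j=W(f_j-Ee_j)$. Optimality of $f_j$ and (4) give
$$\|h_j\|^2\le2h_j^\top Z_nW^{-1}e_j\le\lambda_j\|h_j\|.$$
Hence $-h_j\in\lambda_j\mathcal U$, and $X=W(E-F)W=-\sum_jh_j(We_j)^\top$ belongs to $\mathcal K$.

Step 4 projects $X+Z_n$ onto $\mathcal K$. As in the usual slow-rate analysis of the Lasso, the projection inequality and (4) give
$$\|\widehat X-X\|_F^2\le\langle Z_n,\widehat X-X\rangle\le2\eta\sum_j\lambda_j\|We_j\|=4\eta^2\sum_j\sqrt{\bar\Sigma_{jj}(\bar\Sigma^{-1})_{jj}}\le8\eta^2d\sqrt\kappa.$$
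This is $O(\varepsilon^2)$ for the stated $n$. Taking the symmetric part does not increase the error.

**Running time.** Step 2 enumerates supports. Step 4 is a second-order cone program of size $d^{O(r)}$. By strong convexity, it suffices to minimize the squared distance to additive error $\varepsilon^2$. ∎

## 4 Lower bounds

### 4.1 The tight bound for one wrong entry per row

Theorem 7 follows from the next reduction, which is unconditional.

**Lemma 12.** *Let $\kappa\ge d^{\Omega(1)}$, $N=\lfloor\min\{\sqrt{\kappa/3},d/2\}\rfloor$ and $N^{-1/5}\le\rho\le1/2$. Suppose a polynomial-time learner for $\mathcal C(1,\kappa)$ uses $n=o(\rho^4Nd/\varepsilon^2)$ samples. Then some $\mathrm{poly}(N)$-time test for Shuffled Frames accepts with probability at least $0.6-o(1)$ under $\mathbb P$, and with probability $o(1)$ under $\mathbb Q$.*

*Proof.* Set
$$T=\lfloor d/(2N)\rfloor,\qquad a=2000\,\varepsilon/\sqrt T\le10,\qquad\theta=\frac a{\rho N^2}.$$
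Since $m=\Theta(\rho^2N)$, the hypotheses give
$$a^2(n+N)=o(m^2).\tag{5}$$

**One block of the instance.** Replace the observed noisy frame by its nearest frame (its polar factor), and call the result $V$ from now on. Under $\mathbb Q$, rotation invariance shows that $U$ and $V$ are still independent uniform frames. The new frame is within $2N^{-3}\|G\|_F$ of the noiseless one. So under $\mathbb P$, with probability $1-e^{-\Omega(N)}$,
$$\|U^\top\Pi V-\tau I\|_F\le4N^{-3}\sqrt{Nm}\le4\rho N^{-2}.\tag{6}$$

Put $P=UU^\top$, $Q=VV^\top$, $W_1=P^\perp+NP$ and $W_2=Q^\perp+NQ$. Define the advice block and, under $\mathbb P$, the true block by
$$\widetilde\Sigma_{\rm bl}=\begin{pmatrix}W_1^{-2}&0\\0&W_2^{-2}\end{pmatrix},\qquad\Sigma_{\rm bl}=\widetilde\Sigma_{\rm bl}+\theta\begin{pmatrix}0&\Pi\\\Pi^\top&0\end{pmatrix}.$$
They differ in exactly one entry per row. Whitening $\Sigma_{\rm bl}$ by the advice gives $\Gamma(C)$, where
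$$C=\theta W_1\Pi W_2=\theta N^2P\Pi Q+\theta P^\perp\Pi W_2+\theta NP\Pi Q^\perp.$$
By (6), $\|C-C_0\|_F\le4aN^{-2}$, where
$$C_0=\frac a{\sqrt m}UV^\top+\theta P^\perp\Pi W_2+\theta NP\Pi Q^\perp.\tag{7}$$
Also $\|C_0\|\le a/\sqrt m+2\theta N=o(1)$. Thus $\frac12\widetilde\Sigma_{\rm bl}\preceq\Sigma_{\rm bl}\preceq\frac32\widetilde\Sigma_{\rm bl}$ for large $N$, and the spectrum of $\Sigma_{\rm bl}$ lies in $[\frac12N^{-2},\frac32]$.

**Sampling without knowing $\Pi$.** Let $b=\sqrt6\,\theta N=o(1)$. Draw standard Gaussian matrices $X,Z'\in\mathbb R^{2n\times N}$ and form
$$Y=\frac b\rho XH+\Big((1-b^2)I-\frac{b^2}{\rho^2}XX^\top\Big)^{1/2}Z'.$$
With probability $1-o(1)$,
$$\frac{b^2}{\rho^2}\|X\|^2=O\Big(\frac{a^2(n+N)}{\rho^4N^2}\Big)=o(1)$$
by (5), so the square root exists. The test rejects if it does not.

Under $\mathbb P$ we have $H=\rho\Pi+Z$. Given $X,\Pi,U,V$, the matrix $Y-bX\Pi$ therefore has independent $\mathcal N(0,1-b^2)$ entries. Up to total variation $o(1)$, the pairs of corresponding rows of $X$ and $Y$ are $2n$ independent samples of $\mathcal N(0,\Gamma(b\Pi))$.

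To produce one sample for the learner, take two unused pairs $(x_1,y_1)$ and $(x_2,y_2)$. Independently draw
$$(x_0,y_0)\sim\mathcal N\big(0,\Gamma(a\sqrt{6/m}\;UV^\top)\big),\qquad g\sim\mathcal N(0,I-N^{-2}Q^\perp),$$
and set
$$x=\frac{x_0+P^\perp x_1+Px_2}{\sqrt2},\qquad y=\frac{y_0+N^{-1}W_2y_1+Q^\perp y_2+g}{\sqrt3}.$$
When the two pairs have law $\mathcal N(0,\Gamma(b\Pi))$, both $x$ and $y$ have identity covariance, and $\mathbb Exy^\top=C_0$ term by term in (7). By (2), (5) and Pinsker's inequality, the $n$ resulting samples are jointly within $o(1)$ of $n$ samples from $\mathcal N(0,\Gamma(C))$. Finally, multiply them by $\widetilde\Sigma_{\rm bl}^{1/2}$.

**The test.** Generate $T-1$ independent planted instances and build their blocks. Their permutations are known, so their true distributions can be sampled directly. Reject if (6) fails for one of them, which has probability $o(1)$.

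Insert the challenge block at a uniform position among these blocks, and pad with an identity block to dimension $d$. Run the learner. Let $\widehat C$ be the upper right $N\times N$ part of the challenge block of $\widetilde\Sigma^{-1/2}\widehat\Sigma\widetilde\Sigma^{-1/2}$. Accept if
$$\Big\|U^\top\widehat CV-\frac a{\sqrt m}I\Big\|_F\le\frac a2.\tag{8}$$
Since $d$ and $1/\varepsilon$ are polynomial in $N$, so is the running time.

**Planted case.** Up to total variation $o(1)$, the learner receives a valid instance made of $T$ independent, identically distributed blocks, and the position of the challenge is independent of this instance. The condition number is at most $3N^2\le\kappa$.

With probability at least $2/3$, inequality (1) holds. In that case at least $90\%$ of the blocks have cross-covariance error at most $200\varepsilon\sqrt{10/T}<a/3$. By (7), $U^\top C_0V=(a/\sqrt m)I$. So if the challenge is one of these blocks, the left side of (8) is at most $a/3+4aN^{-2}\le a/2$. The test accepts with probability at least $0.6-o(1)$.

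**Null case.** Condition on $U$ and $Q$. Then $V=V_0O$, where $V_0$ is a fixed frame and $O$ is a Haar orthogonal $m\times m$ matrix. The learner's input depends on $O$ only through the $n$ pairs $(x_0,y_0)$.

Consider the reference experiment in which these pairs are standard Gaussian. By (2), the KL divergence from the actual experiment to the reference experiment is $O(na^2)$. In the reference experiment, $\widehat C$ is independent of $O$, and (8) reads
$$\Big\|\frac{\sqrt m}aU^\top\widehat CV_0-O^\top\Big\|_F\le\frac{\sqrt m}2.$$
By Lemma 11, this has probability at most $e^{-m^2/8}$. By (3) and (5), the actual test accepts with probability $O((na^2+1)/m^2)=o(1)$. ∎

*Proof of Theorem 7.* Take $\rho=(\log N)^{-K}$. Since $N=\Theta(\min\{\sqrt\kappa,d\})$ and $\rho^4\ge\log^{-4K}d$, such a learner would satisfy the hypothesis of Lemma 12. The resulting test contradicts Conjecture 6. ∎

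**Remark on weakening the conjecture.** If Shuffled Frames is hard only at $\rho=N^{-\gamma}$ for each small constant $\gamma>0$, Lemma 12 still gives Theorem 7 with $d^{o(1)}$ in place of the logarithmic factor.

**Remark on the $\ell_1$ measure.** In the construction, $\|C\|_F\le a+2\theta N^{3/2}+4aN^{-2}=O(a)$. The advice error of [BCGG24] is therefore $\Delta=O(TNa)=O(\varepsilon\sqrt{dN})$, and our lower bound is $\widetilde\Omega(\Delta^2/\varepsilon^4)$. On these instances sparsity removes their information-theoretic bound, but the same bound returns as a computational one.

### 4.2 A gap from negative-spike sparse PCA

*Proof of Theorem 4.* Suppose such a learner exists, and let $\gamma=\min\{\beta/7,0.1\}$. Set
$$k=\lfloor d^{1/2-\gamma}\rfloor,\quad N=k^2,\quad m=\lfloor k^{2-2\gamma}\rfloor,\quad T=\min\{rk,m\},\quad\alpha=\frac{\varepsilon\log d}{\sqrt{mT}}.$$
Then $mT=\Omega(r\,d^{3/2-6\gamma})$. We will run the learner $\Theta(\log d)$ times, on $n'$ samples in total, so
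$$n'\alpha^2=o(1).\tag{9}$$
Take a challenge from Assumption 3 with $M=m+T-1=o(k^{2-\gamma})$ samples and $\vartheta=1-d^{-20}$.

**Planting more sparse vectors.** Choose $i^*\in[T]$ uniformly. Form $X_0\in\mathbb R^{M\times(T+N)}$ as follows. The first coordinate of the challenge samples goes in column $i^*$, their other coordinates go in the last $N$ columns, and the remaining $T-1$ columns are fresh standard Gaussians.

For $i\ne i^*$, draw $z_i$ independently from the prior in Assumption 3, and put $s_i=(e_i,z_i)\in\mathbb R^{T+N}$. As a function of the $T-1$ vectors $X_0s_i$, choose $O\in\mathbb R^{m\times M}$ with orthonormal rows orthogonal to all of them.

Draw a uniform $Y\in\{\pm1\}^{m\times T}$ and a standard Gaussian matrix $G$. Set
$$X=OX_0,\qquad A_0=X+d^{-1}[\,Y\;\;0\,]+d^{-6}G.$$

**The test.** Let $A=[A_0,\dots,A_0]$ consist of $L=\lceil6\log d\rceil$ copies of $A_0$. Let $B=[I_T,\dots,I_T]$ consist of $\lceil(k+1)/r\rceil$ copies of $I_T$. Together they have at most $(2L+3)k^2\le d$ columns, for large $d$.

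The matrix $R_A=(AA^\top)^{-1/2}A$ has orthonormal rows, and $|A|:=(A^\top A)^{1/2}=R_A^\top A$. Define $R_B$ and $|B|$ in the same way. Set
$$\widetilde\Sigma^{-1/2}=\begin{pmatrix}I+d^6|A|&0\\0&I+d^6|B|\end{pmatrix},\qquad C_0=\alpha R_A^\top YR_B.$$
Reject if $\alpha\|Y\|>1/2$. This has probability $o(1)$, since $\|Y\|=O(\sqrt m)$ with high probability.

Otherwise, give the learner the advice $\widetilde\Sigma$ and samples with covariance $\widetilde\Sigma^{1/2}\Gamma(C_0)\widetilde\Sigma^{1/2}$, both padded by an identity block to dimension $d$. Each run yields an estimate of the whitened cross-covariance. Let $\widehat C$ be an estimate within Frobenius distance $400\varepsilon$ of a majority of the estimates, or an arbitrary one if there is none. Put $\widehat Y=R_A\widehat CR_B^\top/\alpha$, and accept if
$$\|(\widehat Y-Y)e_{i^*}\|\le\sqrt m/2.$$

**Planted case.** Let $z$ be the hidden vector of the challenge, $s_{i^*}=(e_{i^*},z)$, and $S_0=[s_1,\dots,s_T]$. Let $P$ project onto the column space of $S_0$.

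Given $S_0$ and $i^*$, the row covariance of $X_0$ commutes with $P$ and is the identity on the range of $P^\perp$. Hence $X_0P$ and $X_0P^\perp$ are independent. Since $O$ depends only on $X_0P$, the rows of $XP^\perp$ are independent with law $\mathcal N(0,P^\perp)$. Also $S_0^\top S_0\succeq I$, so with probability $1-o(1)$,
$$\|XP\|_F\le\|XS_0\|_F=\|OX_0s_{i^*}\|\le2d^{-10}\sqrt{M(k+1)}\le d^{-9}.$$
Because of the noise $d^{-6}G$, replacing $X$ by $XP^\perp$ changes the experiment by $o(1)$ in total variation. Make this replacement. The law of $(S_0,Y,A_0)$ now does not depend on $i^*$, and
$$d\,A_0S_0=Y+d^{-5}GS_0.\tag{10}$$

Each column of $S_0$ has $k+1$ nonzero entries. Each of the first $T$ rows has one. In any other row, their number is binomial with mean $T/k\le r$. By a Chernoff bound, with probability $1-o(1)$ no row has more than $rL$.

We can therefore assign each nonzero entry of $S_0$ to one copy of its row and one copy of its column, so that no copy receives more than $r$ entries. This gives a matrix $S$ with at most $r$ nonzero entries in each row and column, and with $ASB^\top=A_0S_0$. Define
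$$\Sigma=\widetilde\Sigma+\alpha d^{-11}\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}.$$
Whitening $\Sigma$ by the advice gives $\Gamma(C)$, where
$$C=\alpha d\,(|A|+d^{-6}I)\,S\,(|B|+d^{-6}I).$$

With probability $1-o(1)$, the matrices $A,B,S$ have Frobenius norm at most $d$, and $\|GS_0\|_F\le d^2$. Since $|A|S|B|=R_A^\top A_0S_0R_B$, equation (10) gives $\|C-C_0\|_F\le4\alpha d^{-3}$. As $\|C_0\|=o(1)$ with high probability, it follows that $\frac12\widetilde\Sigma\preceq\Sigma\preceq\frac32\widetilde\Sigma$ and $(\widetilde\Sigma,\Sigma)\in\mathcal C(r,d^{15})$. By (2) and (9), the samples supplied to the learner are jointly within $o(1)$ of samples from $\mathcal N(0,\Sigma)$.

With probability $1-o(1)$, a majority of the runs satisfy (1). Then $\|\widehat C-C\|_F\le600\varepsilon$, so
$$\|\widehat Y-Y\|_F^2=O(mT/\log^2d).$$
The index $i^*$ is uniform and independent of $(\widehat Y,Y)$. By Markov's inequality, the test accepts with probability $1-o(1)$.

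**Null case.** The vectors $s_i$ with $i\ne i^*$ vanish in coordinate $i^*$, so $O$ does not depend on that column of $X_0$. Column $i^*$ of $X$ is therefore standard Gaussian and independent of the other columns.

Let $Y^0$ be $Y$ with column $i^*$ set to zero. In the reference experiment, build $A_0$ and $C_0$ from $Y^0$, keeping the same rejection and acceptance rules. Compare the two laws of $i^*$, $Y$, $A_0$ and the samples. By the chain rule, (2) and (9), their KL divergence is at most
$$\frac m{2d^2}+O(n'\alpha^2m)=o(m).$$

Since $\|Y^0\|\le\|Y\|$, rejecting early only when $\alpha\|Y^0\|>1/2$ can only increase the acceptance probability of the reference experiment. After this change, $\widehat Y$ is independent of $Ye_{i^*}$. Lemma 11 thus bounds that probability by $e^{-3m/8}$. By (3), the actual test accepts with probability $o(1)$.

The test runs in polynomial time, which contradicts Assumption 3. ∎

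**Remark on what remains open.** We do not know whether Theorem 7 follows from a previously studied assumption. Our lower bounds also leave open the case where the error is sparse after whitening by the advice.

## Appendix A. The low-degree bound

The entries of a uniform frame are dependent, so we expand polynomials of $V$ in traceless tensors. Weingarten calculus has been used for low-degree bounds on other invariant problems [KMW24].

Throughout, $D\ge1$ and $D^3\rho^2\le1/8$. Since $m\ge1$, we have $\rho^2N\ge2$, so $D^2\le N/16\le(N-m)/4$. Also $m/(N-m)\le\rho^2$.

### A.1 Haar moments and traceless tensors

For a pairing $\pi$ of $[2q]$, let $\delta_\pi^{(p)}\in(\mathbb R^p)^{\otimes2q}$ be the tensor with a copy of $I_p$ on each pair. Its squared norm is $p^q$.

**Fact 13** ([CŚ06]). Let $O$ be a Haar orthogonal $p\times p$ matrix. Its odd moments vanish. For $q\le p$,
$$\mathbb E\,O^{\otimes2q}=\sum_{\pi,\pi'}\mathrm{Wg}_p(\pi,\pi')\,\delta^{(p)}_\pi\big(\delta^{(p)}_{\pi'}\big)^\top,$$
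where $\mathrm{Wg}_p$ is the inverse of the Gram matrix of the tensors $\delta_\pi^{(p)}$.

This Gram matrix has nonnegative entries, diagonal $p^q$, and row sums $p(p+2)\cdots(p+2q-2)\le p^qe^{q^2/p}$. If $q^2\le p/4$, its off-diagonal row sums are at most $p^q/3$. A Neumann series then gives
$$\sum_{\pi'}\big|p^q\,\mathrm{Wg}_p(\pi,\pi')-\mathbf 1_{\pi=\pi'}\big|\le\tfrac12\quad\text{for every }\pi.\tag{11}$$

A tensor in $(\mathbb R^N)^{\otimes\ell}$ is *traceless* if contracting any two of its positions gives zero. Let $\mathsf T_\ell$ be the orthogonal projector onto the traceless tensors. It commutes with $O^{\otimes\ell}$ for orthogonal $O$, and with the operators $R_\sigma$, $\sigma\in S_\ell$, that permute positions. Its kernel is spanned by the tensors that have a copy of $I_N$ on some pair of positions.

Call $A\in\mathbb R^{N^\ell\times m^\ell}$ *admissible of order $\ell$* if $\mathsf T_\ell A=A$ and $A$ is invariant under permuting its row and column positions simultaneously.

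On frames, every polynomial of degree at most $D$ is a sum of terms $\langle A_\ell,V^{\otimes\ell}\rangle$ with $\ell\le D$ and $A_\ell$ admissible. Indeed, a copy of $I_N$ in a coefficient tensor produces $V^\top V=I_m$ and lowers the degree, so by induction the coefficients can be made traceless. Symmetrizing them does not change the polynomial.

**Lemma 14.** *Let $\ell\le D$, let $O$ be Haar orthogonal of size $N$, and let $V$ be a uniform frame.*

1. *For traceless $x,z$ of order $\ell$, $\ \mathbb E\langle x,O^{\otimes\ell}z\rangle^2\le\frac32\,\ell!\,N^{-\ell}\|x\|^2\|z\|^2$.*
2. *The functions $\langle A,V^{\otimes\ell}\rangle$ given by admissible matrices of different orders at most $D$ are orthogonal.*
3. *For admissible $A$, $\ \mathbb E\langle A,V^{\otimes\ell}\rangle^2\ge\frac12\,\ell!\,(2N)^{-\ell}\|A\|_F^2$.*

*Proof.* Let $X=\mathsf T_\ell X\mathsf T_\ell$ and $X'=\mathsf T_{\ell'}X'\mathsf T_{\ell'}$. Expand $\mathbb E\langle X,O^{\otimes\ell}\rangle\langle X',O^{\otimes\ell'}\rangle$ by Fact 13. A pairing contributes zero if it joins two positions of $X$ or two positions of $X'$. So the expectation vanishes when $\ell\ne\ell'$. When $X=X'$, the remaining pairings are permutations, and the expectation is
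$$\sum_{\sigma,\sigma'\in S_\ell}\mathrm{Wg}_N(\sigma,\sigma')\,\langle X,R_\sigma XR_{\sigma'}^\top\rangle.$$
Each inner product has absolute value at most $\|X\|_F^2$. By (11), the sum is at most $\frac32\ell!N^{-\ell}\|X\|_F^2$. Taking $X=xz^\top$ proves item 1.

If $X$ commutes with every $R_\sigma$, the inner products with $\sigma=\sigma'$ equal $\|X\|_F^2$. Then (11) bounds the sum from below by $\frac12\ell!N^{-\ell}\|X\|_F^2$.

Let $J_1$ and $J_2$ consist of the first $m$ and the next $m$ columns of $I_N$, and write $V=OJ_1$. Then $\langle A,V^{\otimes\ell}\rangle=\langle X,O^{\otimes\ell}\rangle$ for $X=A(\mathsf T_\ell J_1^{\otimes\ell})^\top$. This $X$ satisfies $X=\mathsf T_\ell X\mathsf T_\ell$ and commutes with every $R_\sigma$. Item 2 follows. For item 3, it remains to show that $\|X\|_F^2\ge2^{-\ell}\|A\|_F^2$.

The complex matrix $J=J_1+\mathrm iJ_2$ satisfies $J^\top J=0$, $J^*J=2I$ and $J_1^\top J=I$. For any $v\in(\mathbb R^m)^{\otimes\ell}$, the tensor $J^{\otimes\ell}v$ is therefore traceless, and
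$$\|v\|^2=(J_1^{\otimes\ell}v)^\top J^{\otimes\ell}v=(\mathsf T_\ell J_1^{\otimes\ell}v)^\top J^{\otimes\ell}v\le2^{\ell/2}\|v\|\,\|\mathsf T_\ell J_1^{\otimes\ell}v\|.$$
Apply this to each row of $A$. ∎

### A.2 Planted moments

**Lemma 15.** *For $\ell\le D$, there is a deterministic $m^\ell\times m^\ell$ matrix $M_\ell$ with $\|M_\ell\|_F\le\frac32\,\ell!\,\rho^\ell$ such that*
$$\mathsf T_\ell\,\mathbb E_{\mathbb P}[V^{\otimes\ell}\mid U,\Pi]=(\Pi^\top)^{\otimes\ell}\,\mathsf T_\ell\,U^{\otimes\ell}M_\ell.$$

*Proof.* Since $\mathsf T_\ell$ commutes with $(\Pi^\top)^{\otimes\ell}$, we may take $\Pi=I$. Expand $(\tau U+\sqrt{1-\tau^2}\,U')^{\otimes\ell}$. Terms with an odd number of factors $U'$ have conditional mean zero.

Fix a set of $2q$ positions occupied by $U'$, and apply Fact 13 in the orthogonal complement of $U$. The result is a sum over $\pi,\pi'$ with weights $\mathrm{Wg}_{N-m}(\pi,\pi')$. In each summand, the left tensor has a copy of $I_N-UU^\top$ on every pair of $\pi$, and the right tensor is $\delta^{(m)}_{\pi'}$.

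The projector $\mathsf T_\ell$ annihilates every term containing $I_N$. So the left tensor may be replaced by $(-1)^qU^{\otimes2q}\delta_\pi^{(m)}$. Up to reordering positions, this set of positions contributes to $M_\ell$ the matrix
$$(-1)^q(1-\tau^2)^q\sum_{\pi,\pi'}\mathrm{Wg}_{N-m}(\pi,\pi')\;\delta^{(m)}_\pi\big(\delta^{(m)}_{\pi'}\big)^\top\otimes(\tau I_m)^{\otimes(\ell-2q)}.$$
By (11), the terms with a given $\pi$ have total Frobenius norm at most
$$\frac32\Big(\frac m{N-m}\Big)^q(\tau\sqrt m)^{\ell-2q}\le\frac32\rho^\ell.$$
A set of positions together with a pairing of it is an involution of $[\ell]$, and there are at most $\ell!$ involutions. ∎

### A.3 Averaging over the permutation

*Proof of Theorem 8.* Averaging $f$ over the noise $G$ preserves both means, and does not increase the degree or the null variance. We may therefore treat $f$ as a polynomial in $(U,V,H)$.

Let $h_\nu$ be the orthonormal Hermite polynomials in the entries of $H$. Write
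$$f=\sum_{\ell+j\le D}f_{\ell,j},\qquad f_{\ell,j}=\sum_{|\nu|=j}\langle A_{\ell,\nu}(U),V^{\otimes\ell}\rangle\,h_\nu(H),$$
with admissible coefficients. By Lemma 14, the $f_{\ell,j}$ are orthogonal under $\mathbb Q$ given $U$, and
$$\mathbb E_{\mathbb Q}f_{\ell,j}^2\ge\tfrac12\,\ell!\,(2N)^{-\ell}\;\mathbb E_U\sum_{|\nu|=j}\|A_{\ell,\nu}\|_F^2.\tag{12}$$

Under $\mathbb P$, given $\Pi$, the matrix $H$ is independent of $(U,V)$. For $|\nu|=j$ we have $\mathbb E[h_\nu(H)\mid\Pi]=\rho^j\Pi^\nu/\sqrt{\nu!}$, where $\Pi^\nu$ is the monomial in the entries of $\Pi$ with exponents $\nu$. Put
$$F=\mathsf T_\ell U^{\otimes\ell}M_\ell,\qquad K_\nu=\mathbb E_\Pi\big[\Pi^\nu(\Pi^\top)^{\otimes\ell}\big]/\sqrt{\nu!}.$$
Lemma 15 gives $\mathbb E_{\mathbb P}f_{\ell,j}=\rho^j\,\mathbb E_U\sum_{|\nu|=j}\langle A_{\ell,\nu},K_\nu F\rangle$. By Cauchy–Schwarz,
$$(\mathbb E_{\mathbb P}f_{\ell,j})^2\le\rho^{2j}\Big(\mathbb E_U\sum_{|\nu|=j}\|A_{\ell,\nu}\|_F^2\Big)\,\big\|\mathbb E_UFF^\top\big\|\sum_{|\nu|=j}\|K_\nu\|_F^2.\tag{13}$$

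We bound the last two factors. Write $U=OJ_1$ and apply Lemma 14(1) to each column of $\mathsf T_\ell J_1^{\otimes\ell}M_\ell$. This gives
$$\big\|\mathbb E_UFF^\top\big\|\le\tfrac32\,\ell!\,N^{-\ell}\|M_\ell\|_F^2.$$
For an independent copy $\Pi'$ of $\Pi$, the multinomial theorem gives
$$\sum_{|\nu|=j}\|K_\nu\|_F^2=\frac1{j!}\,\mathbb E\langle\Pi,\Pi'\rangle^{j+\ell}\le D^{j+\ell}.$$
For the last inequality, note that $\langle\Pi,\Pi'\rangle$ is the number of fixed points of a uniform permutation. By Burnside's lemma, its $q$-th moment is the number of orbits of $S_N$ on $[N]^q$. This is at most the number of partitions of $[q]$, and hence at most $q^q$.

Substitute these bounds, Lemma 15 and (12) into (13). With $x=2D^3\rho^2\le1/4$,
$$(\mathbb E_{\mathbb P}f_{\ell,j})^2\le\tfrac{27}4\,2^\ell(\ell!)^2(D\rho^2)^{\ell+j}\,\mathbb E_{\mathbb Q}f_{\ell,j}^2\le7x^{\ell+j}\,\mathbb E_{\mathbb Q}f_{\ell,j}^2.$$

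The term $f_{0,0}$ depends only on $U$, so it has the same mean under both laws. The other terms have null mean zero, and their null second moments sum to at most $\operatorname{Var}_{\mathbb Q}f$. A final application of Cauchy–Schwarz gives
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le7\sum_{q\ge1}(q+1)x^q\,\operatorname{Var}_{\mathbb Q}f\le28x\operatorname{Var}_{\mathbb Q}f=56D^3\rho^2\operatorname{Var}_{\mathbb Q}f.\qquad∎$$
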